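# Nodal profile control of geometrically exact beams without smooth diagonalization: a sharp loss of half a derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leugering, Rodriguez and Wang proved that networks of geometrically exact beams have semi-global classical solutions for small $C^1$ data, and that small $C^1$ nodal profiles can be attained on an A-shaped network. Both theorems assume a $C^2$ eigenbasis along each beam. We determine what remains without this assumption. First, every uniform isotropic beam has an arbitrarily small $C^\infty$ perturbation for which both conclusions fail. Some arbitrarily small $C^{1,1/2}$ initial data have no Lipschitz solution on any time interval, and some arbitrarily small $C^{1,1/2}$ profiles are attained by no Lipschitz solution, whatever the controls. Next, even under the assumption, the admissible $C^1$ size of the data can be exponentially small in the total rotation of the eigenbasis, while the coefficients stay bounded in $C^\infty$. Finally, both conclusions hold for all $C^1$ mass and flexibility matrices, with the same control time, if the data are small in $C^{1,\omega}$ and $\int_0^1\omega(h)h^{-3/2}dh<\infty$. No other concave modulus $\omega$ has this property. In the Hölder scale $C^{1,\alpha}$, the exact condition is thus $\alpha>1/2$.

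## 1. Introduction

**Nodal profile controllability.** In a nodal profile problem, one prescribes the trace of the solution at a node of a network during a time interval $[T^*,T]$, and looks for controls at other nodes that produce it. The question comes from gas transport [7]. Li and his coauthors developed a constructive method for it [13], which was carried over to networks with cycles in [21]. The method alternates forward and sidewise problems, and turns $C^1$ data and profiles into $C^1$ solutions and controls. This absence of loss comes from integration along characteristics, which requires a regular basis of eigenvectors.

**Geometrically exact beams.** The intrinsic geometrically exact beam model (IGEB) of Hodges [8] is a semilinear hyperbolic system of twelve equations. Leugering, Rodriguez and Wang [12] proved semi-global existence of small $C^1$ solutions on any network of such beams, and local controllability of nodal profiles on an A-shaped network. Their beams may be anisotropic and nonuniform, provided that the principal part has a $C^2$ eigenbasis (Assumption 1 below). The Sobolev theory of Rodriguez [16, 17] also works in Riemann invariants. Thys et al. [20] recently obtained global solutions for large $L^2$ and $H^k$ data, for a single beam with constant diagonal mass and stiffness matrices.

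For $C^2$ coefficients, Assumption 1 is automatic when the six wave speeds are distinct. However, the standard isotropic beam has a triple speed, shared by extension and the two bending modes. It is therefore natural to ask whether the theorems of [12] survive a small smooth imperfection of that beam.

**Multiple characteristics.** Rellich observed that a smooth symmetric matrix need not have continuous eigenvectors [11, Ch. II]. Smooth ones exist if the eigenvalues meet only to finite order [1]. For smoothly diagonalizable systems with contacts of finite order, Kamotski and Ruzhansky [10] recover the $L^p$ estimates of the strictly hyperbolic case. The classical failures of $L^p$ and $BV$ estimates, due to Brenner [3] and Rauch [15], need at least two space dimensions. The ill-posed systems of Colombini and Métivier [4] have irregular symmetrizers. Our example has one space dimension and a $C^\infty$ symmetrizer.

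### 1.1. Our contributions

1. Theorem 2.2 constructs smooth beams for which the conclusions of [12] fail, even for $C^{1,1/2}$ data. An arbitrarily small perturbation can create this failure at a given point exactly when two wave speeds have a contact of infinite order there.
2. Theorem 2.3 gives an exponential lower bound on the cost of control for a family of beams that satisfy Assumption 1. It limits the quantitative versions of the theory that are asked for in [12, Section 6].
3. Theorem 2.4 and Corollary 2.5 show that the counterexample is optimal. For small data, Assumption 1 can be dropped if and only if the modulus of continuity of their derivatives satisfies Bernstein's condition.

The construction makes a beam carry out the Golay–Rudin–Shapiro recursion [18] on passing waves. That recursion is a classical way to show that Bernstein's theorem on absolutely convergent Fourier series is sharp; see [9] for this theory. Chains of birefringent sections are also a standard model in fiber optics [6]. Our task is to fit infinitely many sections into one smooth beam, and to show that the lower order and nonlinear terms cannot undo their effect. The positive result combines standard tools: sidewise energy estimates (as in [19]), real interpolation [2], and the order of resolution of [12, 21].

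### 1.2. Notation

We write $\mathcal S^6_{++}$ for the positive definite symmetric $6\times6$ matrices, and $\widehat u\,\zeta=u\times\zeta$ for $u,\zeta\in\mathbb R^3$. A smooth function is *flat* at a point if it vanishes there with all its derivatives. The letter $C$ denotes constants that may change from line to line.

A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. The space $C^{0,\omega}$ consists of the bounded $f$ with $|f(a)-f(a')|\le C\omega(|a-a'|)$, and $C^{1,\omega}$ of the bounded $f$ with $f'\in C^{0,\omega}$. Both carry their usual norms. *Bernstein's condition* is
$$\int_0^1\frac{\omega(h)}{h^{3/2}}\,dh<\infty,\qquad\text{or equivalently}\qquad\sum_{n\ge0}2^{n/2}\omega(2^{-n})<\infty.\tag{B}$$
For $\omega(h)=h^\alpha$ we write $C^{1,\alpha}$, and (B) means $\alpha>1/2$.

### 1.3. Outline

Section 2 contains the model and the statements. We build the beam in Section 3 and prove the negative results in Section 4. Section 5 proves the matching positive result.

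## 2. The model and main results

### 2.1. Dynamics of a beam

A beam of length $\ell$ is given by a mass matrix, a flexibility matrix and an orientation at rest:
$$\mathbf M,\mathbf C\in C^1([0,\ell];\mathcal S^6_{++}),\qquad R\in C^2([0,\ell];\mathrm{SO}(3)).\tag{2.1}$$
It is *smooth* if all three are $C^\infty$. The state $y=(v,z)\in\mathbb R^6\times\mathbb R^6$ collects the velocities $v$ and the internal forces and moments $z$. It solves
$$\partial_ty+A(x)\partial_xy+B(x)y=g(x,y).\tag{2.2}$$
With $Q=\mathrm{diag}(\mathbf M,\mathbf C)$ and $u=(u_1,\dots,u_4)\in(\mathbb R^3)^4$, the coefficients are
$$A=-Q^{-1}J,\quad J=\begin{bmatrix}0&I_6\\I_6&0\end{bmatrix},\quad B=Q^{-1}\begin{bmatrix}0&-\mathbf E\\\mathbf E^\top&0\end{bmatrix},\quad\mathbf E=\begin{bmatrix}R^\top R'&0\\\widehat e_1&R^\top R'\end{bmatrix},$$
$$g(x,u)=-Q^{-1}\begin{bmatrix}\widehat u_2&0&0&\widehat u_3\\\widehat u_1&\widehat u_2&\widehat u_3&\widehat u_4\\0&0&\widehat u_2&\widehat u_1\\0&0&0&\widehat u_2\end{bmatrix}Qu.$$
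Note that $QB$ is skew-symmetric. We write $g(x,u)=b(u,u)$, where $b$ is a symmetric bilinear map with the same regularity in $x$ as $Q$.

Set $\Theta=\mathbf M^{1/2}\mathbf C\mathbf M^{1/2}$. The eigenvalues of $A$ are $\pm\vartheta^{-1/2}$, where $\vartheta$ runs over the eigenvalues of $\Theta$. Thus $\Lambda=\|\Theta\|^{1/2}$ is the inverse of the slowest speed. Let $\Delta(x)$ be the discriminant of the characteristic polynomial of $\Theta(x)$. It vanishes where two speeds coincide.

A *uniform isotropic* beam is a smooth beam with constant matrices
$$\mathbf M=\varrho\,\mathrm{diag}(\mathsf a,\mathsf a,\mathsf a,\mathsf I_1,\mathsf I_2,\mathsf I_3),\qquad\mathbf C^{-1}=\mathrm{diag}(\mathsf{Ea},\mathsf k_2\mathsf{Ga},\mathsf k_3\mathsf{Ga},\mathsf{GI}_1,\mathsf{EI}_2,\mathsf{EI}_3),$$
all parameters being positive [17, Section 2.1.2]. The speed $\sqrt{\mathsf E/\varrho}$ occurs at least three times, so $\Delta\equiv0$.

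### 2.2. Dynamics of the network

The beams, indexed by $i$, are the edges $[0,\ell_i]$ of a finite oriented graph. Let $\mathcal I^n$ be the set of edges at the node $n$, and $\mathbf x_i^n\in\{0,\ell_i\}$ the end of edge $i$ at that node. Put $\tau_i^n=-1$ if $\mathbf x_i^n=0$ and $\tau_i^n=1$ otherwise, and let $\overline R_i=\mathrm{diag}(R_i,R_i)$.

At a multiple node, the transmission conditions are
$$(\overline R_iv_i)(\mathbf x_i^n,t)\ \text{ is independent of }i\in\mathcal I^n,\qquad\sum_{i\in\mathcal I^n}\tau_i^n(\overline R_iz_i)(\mathbf x_i^n,t)=q_n(t).\tag{2.3}$$
At a simple node, either $\tau_i^nz_i=q_n$ (Neumann) or $v_i=q_n$ (Dirichlet). We abbreviate all these conditions as $\Gamma y=q$. The network system is
$$\text{(2.2) on each edge},\qquad\Gamma y=q\ \text{ on }[0,T],\qquad y(\cdot,0)=y^0.\tag{2.4}$$

In the *A-shaped network*, the edges $1,\dots,5$ join the nodes $1\to2$, $1\to3$, $2\to3$, $2\to4$ and $3\to5$. The nodes $4$ and $5$ are of Neumann type, and $q_4,q_5$ are the controls. As in [12], set
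$$T_i=\int_0^{\ell_i}\Lambda_i\,dx,\qquad\overline T=\max\{T_1,T_2\}+\max\{T_4,T_5\}.$$

**Definition 2.1.** The data are *compatible* if $\Gamma y^0=q(0)$ and $\Gamma y^1=q'(0)$, where $y^1=-A(y^0)'-By^0+g(\cdot,y^0)$. On the A-shaped network, a *profile* is a pair $\overline y_1,\overline y_2\colon[T^*,T]\to\mathbb R^{12}$ satisfying (2.3) at node $1$. A solution *attains* it if $y_i(0,\cdot)=\overline y_i$ on $[T^*,T]$ for $i=1,2$.

### 2.3. Main results

The following hypothesis is made in [12].

**Assumption 1.** On each beam, $\mathbf M$ and $\mathbf C$ are $C^2$, and $O^\top\Theta O$ is diagonal for some orthogonal matrix function $O$ of class $C^2$.

It is stated there for the inverse of $\mathbf C^{1/2}\mathbf M\mathbf C^{1/2}$. The two forms are equivalent, because this last matrix is conjugate to $\Theta$ by the orthogonal matrix $\mathbf C^{1/2}\mathbf M^{1/2}\Theta^{-1/2}$.

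Under Assumption 1, [12, Theorem 2.3] gives a small $C^1$ solution on $[0,T]$ for all compatible data that are small enough in $C^1$. On the A-shaped network with $T>T^*>\overline T$, [12, Theorem 2.5] gives controls for which this solution attains any profile that is small enough in $C^1$.

#### 2.3.1. Obstructions

Lipschitz solutions of (2.2) are understood almost everywhere.

**Theorem 2.2.** *Let $(\mathbf M,\mathbf C,R)$ be a smooth beam, and suppose that $\Delta$ is flat at $x_*\in[0,\ell)$. Then there is a smooth flexibility matrix $\widetilde{\mathbf C}$, arbitrarily close to $\mathbf C$ in $C^\infty$ and equal to it outside an arbitrarily small neighborhood of $x_*$, with the following properties. For every modulus $\omega$ violating* (B)*, and for the beam $(\mathbf M,\widetilde{\mathbf C},R)$:*

*(i) There is $\overline y\in C^{1,\omega}(\mathbb R;\mathbb R^{12})$ such that, for all $\lambda\ne0$ and $\rho>0$, equation (2.2) has no Lipschitz solution on $[x_*,x_*+\rho]\times[-\rho,\rho]$ with $y(x_*,\cdot)=\lambda\overline y$.*

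*(ii) If $x_*>0$, there is $y^0\in C^{1,\omega}$, compactly supported in $(0,\ell)$, such that, for all $\lambda\ne0$ and $\rho>0$, equation (2.2) has no Lipschitz solution on $[x_*-\rho,x_*+\rho]\times[0,\rho]$ with $y(\cdot,0)=\lambda y^0$.*

*Conversely, if $\Delta$ is not flat at $x_*$ and $\widetilde{\mathbf C}$ is close enough to $\mathbf C$ in $C^\infty$, then for any $C^1$ data these problems have a $C^1$ solution for some $\rho>0$.*

The first part applies to every uniform isotropic beam. With $x_*=0$, statement (i) is an obstruction located at the node where the profile is prescribed. It cannot be removed by using more controls, larger controls or a longer time.

Truncating the construction gives beams that are covered by [12].

**Theorem 2.3.** *Consider an A-shaped network of uniform isotropic beams. There are smooth flexibility matrices $\mathbf C^{(N)}$ for beam $1$, converging in $C^\infty$ to a positive definite limit, such that each modified network satisfies Assumption 1 with $\int_0^{\ell_1}\|O'\|\,dx\le\pi N/2$, and the following holds. For any $T>T^*>0$ and $L>0$, there is $C$ such that, for all large $N$:*

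*(i) Some smooth profile (with $q_1=0$) of $C^1$ norm at most $C2^{-N/2}$ is attained by no solution with $\|y\|_{C^1}\le L$.*

*(ii) Some smooth initial datum, supported inside beam $1$ and of $C^1$ norm at most $C2^{-N/2}$, has no solution on $[0,T]$ with $\|y\|_{C^1}\le L$.*

Hence the smallness thresholds of [12] cannot be bounded below in terms of the geometry, the times, and bounds on $\mathbf M^{\pm1}$, $\mathbf C^{\pm1}$ and all their derivatives.

#### 2.3.2. The exact threshold

**Theorem 2.4.** *Let the beams have only the regularity (2.1), and let $\omega$ satisfy* (B).

*(i) For any network and $T>0$, there are $\delta,C>0$ with the following property. If the data are compatible and $\mu:=\|y^0\|_{C^{1,\omega}}+\|q\|_{C^{1,\omega}}\le\delta$, then (2.4) has a unique $C^1$ solution, and $\|y\|_{C^1}\le C\mu$.*

*(ii) For the A-shaped network and $T>T^*>\overline T$, there are $\delta,C>0$ with the following property. Let $y^0,q_1,q_2,q_3$ be compatible at the nodes $1,2,3$, let $(\overline y_1,\overline y_2)$ be a profile, and suppose that the sum $\mu$ of all their $C^{1,\omega}$ norms is at most $\delta$. Then there are $C^1$ controls $q_4,q_5$ for which (2.4) has a unique $C^1$ solution, and this solution attains the profile. The controls and the solution have $C^1$ norm at most $C\mu$.*

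**Corollary 2.5.** *For a modulus $\omega$, the following are equivalent.*

*(a) Condition* (B) *holds.*

*(b) On every network of smooth beams and for every $T$, all compatible data that are small enough in $C^{1,\omega}$ have a $C^1$ solution.*

*(c) On every A-shaped network of smooth beams with $y^0=0$ and $q_1=q_2=q_3=0$, and for all $T>T^*>\overline T$, every profile that is small enough in $C^{1,\omega}$ is attained by a $C^1$ solution.*

*A single A-shaped network refutes (b) and (c) for all moduli violating* (B) *and all times.*

*Proof.* Theorem 2.4 shows that (a) implies (b) and (c). For the rest, take five uniform isotropic beams. Apply Theorem 2.2 to beam $1$ at $x_*=0$ and at $x_*=\ell_1/2$, in disjoint neighborhoods.

The data $\lambda y^0$, extended by zero to the other beams and with $q=0$, refute (b). To refute (c), fix $t_*\in(T^*,T)$, take $\overline y_1=\lambda\overline y(\cdot-t_*)$, and define $\overline y_2$ by (2.3). ∎

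## 3. Construction of the beam

We translate $x_*$ to $0$. If it is an endpoint, we first extend the coefficients smoothly beyond it.

### 3.1. Reduction to a double speed

The next lemma uses the usual splitting argument of perturbation theory; compare [1].

**Lemma 3.1.** *Near $0$ one can write $\Theta=O\,\mathrm{diag}(\vartheta_1,\dots,\vartheta_6)O^\top+\Phi$, where all terms are smooth, $O$ is orthogonal, and $\Phi$ is symmetric and flat at $0$. If $\Delta$ is not flat at $0$, one can take $\Phi=0$. If it is flat, one can take $\vartheta_1=\vartheta_2$.*

*Proof.* We claim that any smooth symmetric matrix function is, near $0$, smoothly and orthogonally conjugate to a block diagonal one whose blocks have flat trace-free parts. We argue by induction on the size.

If the trace-free part is flat, there is nothing to do. Otherwise it equals $x^p\Theta_1(x)$, with $\Theta_1$ smooth, symmetric and trace-free, and $\Theta_1(0)\ne0$. Then $\Theta_1(0)$ has two distinct eigenvalues. The Riesz projector of $\Theta_1(x)$ around one of them is smooth near $0$. Smooth orthonormal bases of its range and kernel split the matrix into two smaller blocks. This proves the claim, and with it the decomposition.

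A block of size at least two has two eigenvalues whose difference is $O(|x|^p)$ for all $p$, which makes $\Delta$ flat. So if $\Delta$ is not flat, all blocks have size one and $\Phi=0$.

If $\Delta$ is flat, so is $\prod_{a<a'}(\vartheta_a-\vartheta_{a'})^2$. Then one factor is flat, say $\vartheta_1-\vartheta_2$, and we absorb it into $\Phi$. ∎

Suppose now that $\Delta$ is flat at $0$. Let $\chi$ be a smooth cutoff equal to $1$ near $0$, and put
$$\mathbf C_\circ=\mathbf C-\chi(x/\varepsilon)\,\mathbf M^{-1/2}\Phi\mathbf M^{-1/2}.$$
Since $\Phi$ is flat, $\mathbf C_\circ\to\mathbf C$ in $C^\infty$ as $\varepsilon\to0$. Fix a small $\varepsilon$. Let $\Xi(x)\in\mathbb R^{6\times2}$ consist of the first two columns of $\mathbf M^{-1/2}O$, and let $\kappa=\vartheta_1^{1/2}$. On some interval $[-x_0,x_0]$,
$$\Xi^\top\mathbf M\Xi=I_2,\qquad\mathbf C_\circ\mathbf M\Xi=\kappa^2\Xi.\tag{3.1}$$

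### 3.2. The cascade

Fix $a\in C_c^\infty(0,1)$ with $a\ge0$ and $\int a=1$. Define
$$a_j(x)=2^{-j}j(j+1)\,a\big(j(j+1)x-j\big),\qquad\sigma_j=\begin{bmatrix}1&0\\0&-1\end{bmatrix}\ (j\text{ even}),\qquad\sigma_j=\begin{bmatrix}0&1\\1&0\end{bmatrix}\ (j\text{ odd}).$$
The function $a_j$ is supported in $(\frac1{j+1},\frac1j)$ and has integral $2^{-j}$. Its $p$-th derivative is $O(2^{-j}j^{2p+2})$. Therefore
$$\Sigma=\sum_{j\ge j_0}a_j\sigma_j$$
is smooth, and tends to $0$ in $C^\infty$ as $j_0\to\infty$. Take $j_0$ so large that $1/j_0<x_0$ and $\|\Sigma\|\le\kappa/2$. Set
$$S=\kappa I_2+\Sigma,\qquad\widetilde{\mathbf C}=\mathbf C_\circ+\Xi\,(S^2-\kappa^2I_2)\,\Xi^\top.\tag{3.2}$$
For small $\varepsilon$ and large $j_0$, this matrix is positive definite and has the closeness and support required in Theorem 2.2. It does not depend on $\omega$.

From here to the end of Section 4, $Q,A,B,g$ refer to the modified beam. By (3.1), $\widetilde{\mathbf C}\mathbf M\Xi=\Xi S^2$. It follows that
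$$Z:=\begin{bmatrix}\Xi\\-\mathbf M\Xi S^{-1}\end{bmatrix}\qquad\text{satisfies}\qquad AZ=ZS^{-1},\qquad\begin{bmatrix}\Xi^\top\mathbf M&0\end{bmatrix}Z=I_2.\tag{3.3}$$

Statements (i) and (ii) only involve a neighborhood of $x=0$. We may thus compose all these functions of $x$ with a smooth nondecreasing map $\mathbb R\to(-x_0,x_0)$ that is the identity on $[-1/j_0,1/j_0]$ and is locally constant for large $|x|$. The coefficients are then defined on $\mathbb R$ with bounded derivatives, $\Sigma$ is unchanged, and (3.3) holds everywhere. In particular, there is $c_0>0$ with $|Z(x)r|\ge2c_0|r|$ for all $x\in\mathbb R$ and $r\in\mathbb R^2$.

### 3.3. Dispersion by the cascade

For $f\in C_c^\infty(\mathbb R;\mathbb R^2)$, let $\mathcal U(x)f=p(x,\cdot)$, where
$$\partial_xp+\Sigma(x)\partial_tp=0,\qquad p(0,\cdot)=f.$$
Since $\Sigma$ is symmetric, $\mathcal U(x)$ is a Fourier multiplier with unitary symbol. So $\mathcal U(x)^{\pm1}$ commute with translations and preserve the Sobolev norms. They also preserve
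$$\|f\|_{\mathbb A}:=\frac1{2\pi}\int|\mathcal Ff|\,d\xi\ \ge\ \|f\|_\infty,$$
where $\mathcal F$ is the Fourier transform. By finite speed of propagation, for $x\ge0$ they enlarge supports by at most $\int_0^x\|\Sigma\|$ on each side. For $x\le0$, $\mathcal U(x)$ is the identity.

Write $\mathcal U_k=\mathcal U(1/k)$, and note that $\int_0^{1/k}\|\Sigma\|=2^{1-k}$ for $k\ge j_0$.

**Lemma 3.2.** *If $\varphi$ is smooth and supported in $[-1,1]$, and $n\ge k\ge j_0$, then*
$$\big\|\mathcal U_k^{-1}[\varphi(2^n\cdot)]\big\|_\infty\le3\cdot2^{-(n-k)/2}\|\varphi\|_{\mathbb A}.$$

*Proof.* Let $\Pi_j^\pm=(I_2\pm\sigma_j)/2$. On $[\frac1{j+1},\frac1j]$ the system decouples in the eigenbasis of $\sigma_j$. Hence $\mathcal U_j=\mathcal V_j\mathcal U_{j+1}$, where
$$(\mathcal V_jf)(t)=\Pi_j^+f(t-2^{-j})+\Pi_j^-f(t+2^{-j}).$$
Expanding $\mathcal U_k^{-1}=\mathcal U_{n+1}^{-1}\mathcal V_n^{-1}\cdots\mathcal V_k^{-1}$ gives
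$$\mathcal U_k^{-1}[\varphi(2^n\cdot)]=\sum_{\epsilon_k,\dots,\epsilon_n=\pm1}\mathcal U_{n+1}^{-1}\Big[\Pi_n^{\epsilon_n}\cdots\Pi_k^{\epsilon_k}\,\varphi\big(2^n(\cdot+t_\epsilon)\big)\Big],\qquad t_\epsilon=\sum_{j=k}^n\epsilon_j2^{-j}.$$

Consecutive factors project onto lines that make an angle $\pi/4$. Each product of projections therefore has norm $2^{-(n-k)/2}$. The norm $\|\cdot\|_{\mathbb A}$ is invariant under dilations, translations and $\mathcal U_{n+1}^{-1}$, so each term is bounded by $2^{-(n-k)/2}\|\varphi\|_{\mathbb A}$.

The term with index $\epsilon$ is supported in $|t+t_\epsilon|\le2^{1-n}$. The points $t_\epsilon$ are at least $2^{1-n}$ apart. Thus at most three terms are nonzero at any $t$. ∎

We now turn these functions into waves in the beam. With $\theta(x)=\int_0^x\kappa$, put
$$Y[f](x,t)=Z(x)\,r(x,t),\qquad r(x,t)=(\mathcal U(x)f)(t-\theta(x)).$$
Then $\partial_xr+S\partial_tr=0$. Writing $\mathcal L=\partial_t+A\partial_x$, we obtain from (3.3)
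$$\mathcal LY[f]=K\,Y[f],\qquad K:=AZ'\begin{bmatrix}\Xi^\top\mathbf M&0\end{bmatrix}.\tag{3.4}$$
If $f$ is supported in $(0,\infty)$, the two Cauchy traces are
$$Y[f](0,t)=Z(0)f(t),\qquad Y[f](x,0)=Z(x)f(-\theta(x)).\tag{3.5}$$
The second formula is clear for $x\le0$. For $x>0$ both sides vanish, because $\int_0^x\|\Sigma\|\le\theta(x)/2$.

## 4. Failure of existence and of controllability

### 4.1. Energy estimates

For any beam, multiplying $\mathcal Lu=F$ by $2u^\top Q$ and by $-2u^\top QJQ$ gives
$$\partial_t(u^\top Qu)-\partial_x(u^\top Ju)=2u^\top QF,\tag{4.1}$$
$$\partial_x(u^\top Qu)-\partial_t(u^\top QJQu)=u^\top Q'u-2u^\top QJQF.\tag{4.2}$$
Moreover, $|u^\top QJQu|\le\Lambda\,u^\top Qu$.

The system is thus symmetric hyperbolic [5] in both directions. To treat them together, let $(s,\zeta)$ stand for $(t,x)$ in the *forward case* and for $(x,t)$ in the *sidewise case*. We write $u(s)$ for the function of $\zeta$ obtained by fixing $s$.

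**Lemma 4.1.** *On the strip $0\le s\le s_0$, $\zeta\in\mathbb R$, let $Q$ be $C^1$ with $Q,Q^{-1},Q'$ bounded. Let $P$ be a bounded Lipschitz matrix function.*

*(a) For $j\in\{0,1\}$, $u^0\in H^j$ and $F\in L^1(0,s_0;H^j)$, the problem $\mathcal Lu=Pu+F$, $u(0)=u^0$ has a solution in $C([0,s_0];H^j)$, linear in the data, with*
$$\|u(s)\|_{H^j}\le C\Big(\|u^0\|_{H^j}+\int_0^s\|F\|_{H^j}\Big).$$
*If $j=1$ and $F\in C([0,s_0];L^2)$, then $u\in C^1([0,s_0];L^2)$.*

*(b) There is $\nu\ge1$ such that, on any region $\Omega=\{0\le s\le s_0,\ |\zeta|\le\rho'-\nu s\}$ with slices $\Omega_s$, every $u\in H^1(\Omega)$ satisfies*
$$\|u(s)\|_{L^2(\Omega_s)}\le C\big(\|u(0)\|_{L^2(\Omega_0)}+\|(\mathcal L-P)u\|_{L^2(\Omega)}\big).$$
*In particular, $H^1_{\rm loc}$ solutions are unique. The constants depend only on $s_0$ and the stated bounds.*

*Proof.* First let $P=0$ and $F=0$. In the forward case, $A\partial_x$ with domain $H^1$ is skew-adjoint for the weight $Q$, and Stone's theorem applies. In the sidewise case, the Fourier transform $\mathsf u$ in $t$ solves $Q\mathsf u'=i\xi QJQ\mathsf u$. Then $(\mathsf u^*Q\mathsf u)'=\mathsf u^*Q'\mathsf u$, so the propagator is bounded uniformly in $\xi$.

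Multiplication by $P$ is bounded on $L^2$ and on $H^1$. Duhamel's formula and Picard iteration now give (a). For (b), integrate (4.1) or (4.2) over $\Omega$ up to the level $s$. For large $\nu$ the lateral terms have a favorable sign, and Gronwall's lemma applies. ∎

### 4.2. Proof of Theorem 2.2

Suppose that $\Delta$ is flat at $0$ and that $\omega$ violates (B). We superpose waves that are small on arrival and that the cascade focuses at points approaching the origin. They travel so short a distance that the remaining terms of (2.2) have little effect on them.

*Step 1: amplitudes.* We claim that there are $\mu_n\ge0$ with
$$\sum_{n\ge0}\mu_n\min\{1,2^nh\}\le\omega(h)\quad(h\ge0),\qquad\sum_{n\ge0}2^{n/2}\mu_n=\infty.\tag{4.3}$$
Let $\widetilde\omega$ agree with $\omega$ at $0$ and at the points $2^{-n}$, be affine between consecutive ones, and be constant on $[1,\infty)$. It is concave, $\widetilde\omega\le\omega$, and $\widetilde\omega\ge\omega/2$ on $[0,1]$.

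Let $2^n\mu_n$ be the drop of its slope at $2^{-n}$. Then $\widetilde\omega(h)=\sum\mu_n\min\{1,2^nh\}$. Integrating against $h^{-3/2}$ gives $4\sum2^{n/2}\mu_n=\int_0^\infty\widetilde\omega(h)h^{-3/2}dh=\infty$. This proves (4.3). Note also that $\sum\mu_n=\omega(1)$.

*Step 2: the data.* Fix $\psi\in C_c^\infty((-1,1);\mathbb R^2)$ with $|\psi'(0)|=1$. We use disjoint blocks of integers $\mathcal J_m=\{k_m,\dots,n_m\}$, $m\ge1$, chosen below. For $n\in\mathcal J_m$, set
$$f_n=\mu_n2^{-(n+k_m)/2}\,\mathcal U_{k_m}^{-1}\Big[\psi\big(2^n(\cdot-2^{2-k_m})\big)\Big],\qquad D_n=\partial_tY[f_n]=Y[f_n'].\tag{4.4}$$
For all other $n$, set $f_n=0$ and $D_n=0$.

For $n\in\mathcal J_m$, the support of $f_n$ lies in $[2^{-k_m},7\cdot2^{-k_m}]$. Lemma 3.2 and the invariance of the Sobolev norms give
$$\|f_n^{(p)}\|_\infty\le C\mu_n2^{n(p-1)}\quad(p=0,1,2),\qquad\|f_n'\|_{H^j}\le C\mu_n2^{-k_m/2}2^{nj}\quad(j=0,1).\tag{4.5}$$
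All the waves of block $m$ focus at the point $p_m=\big(1/k_m,\ 2^{2-k_m}+\theta(1/k_m)\big)$:
$$\sum_{n\in\mathcal J_m}D_n(p_m)=\beta_m\,Z(1/k_m)\psi'(0),\qquad\beta_m:=\sum_{n\in\mathcal J_m}\mu_n2^{(n-k_m)/2}.$$

We choose the blocks inductively, starting from a large $k_1\ge j_0$. Given $k_m$, use (4.3) to choose $n_m$ such that
$$\beta_m\ge m\,(1+\beta_1+\dots+\beta_{m-1}).\tag{4.6}$$
Next choose $\varepsilon_m\in(0,1/m)$ by continuity, and then $k_{m+1}>n_m$, such that
$$\Big|\sum_{n\in\mathcal J_m}D_n\Big|\ge c_0\beta_m\ \text{ within distance }\varepsilon_m\text{ of }p_m,\qquad2^{-k_{m+1}}\le\varepsilon_m.\tag{4.7}$$

By (4.5), $f=\sum f_n$ converges in $C^1$, and
$$|f'(t+h)-f'(t)|\le C\sum\mu_n\min\{1,2^nh\}\le C\omega(h).$$
In accordance with (3.5), define
$$\overline y(t)=Z(0)f(t),\qquad y^0(x)=Z(x)f(-\theta(x)).$$
Both belong to $C^{1,\omega}$. For large $k_1$, the support of $y^0$ is as close to $0$ as we wish.

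*Step 3: the equation for $\partial_ty$.* Suppose that a Lipschitz solution $y$ exists as in (i) (the sidewise case) or (ii) (the forward case). We may assume $\rho\le1/j_0$, and we take $s_0=1$. From now on, constants may depend on $\rho$ and on upper bounds for $|\lambda|$ and $\|y\|_{W^{1,\infty}}$. They do not depend on $m$ or $n$.

Let $u=\chi y$, where $\chi\in C_c^\infty((-\rho,\rho)^2)$ equals $1$ on $[-\rho/2,\rho/2]^2$. By (2.2), $\mathcal Lu$ is Lipschitz with compact support. Lemma 4.1 then gives $u\in C([0,1];H^1)\cap C^1([0,1];L^2)$.

The forward difference quotients $w^h$ of $u$ in $t$ therefore converge to $w=\partial_tu$ in $C([0,1];L^2)$. In particular, $|w|\le C$ almost everywhere on *every* slice.

Let $P=-B+2b(u,\cdot)$, which is bounded and Lipschitz. Let $\Omega$ be the region of Lemma 4.1(b) with $\rho'=\rho/4$. For small $h$ we have, on $\Omega$,
$$(\mathcal L-P)w^h=h\,b(w^h,w^h)=O(h).$$
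Let $W$ be any $H^1$ solution of $\mathcal LW=PW$. Applying Lemma 4.1(b) to $w^h-W$ and letting $h\to0$ gives
$$\|(w-W)(s)\|_{L^2(\Omega_s)}\le C\|(w-W)(0)\|_{L^2(\Omega_0)}.\tag{4.8}$$

On $\Omega_0$ we have $w(0)=e+\lambda\sum_nD_n(0)$ with $e\in H^1(\mathbb R)$. Indeed, $e=0$ in the sidewise case. In the forward case, (2.2) and (3.4) give $e=g(\cdot,\lambda y^0)-\lambda(B+K)y^0$.

*Step 4: comparison with the explicit waves.* Let $W_*$ and $W_n$ solve $\mathcal LW=PW$ with data $e$ and $D_n(0)$ at $s=0$. Then $\|W_*\|_\infty\le C\|e\|_{H^1}$.

Let $n\in\mathcal J_m$ and $j\in\{0,1\}$. Use (3.5), (4.5) and Lemma 4.1, with the potentials $P$ and $K$. This gives
$$\|W_n(s)\|_{H^j}+\|D_n(s)\|_{H^j}\le C\mu_n2^{-k_m/2}2^{nj}.$$
The difference $W_n-D_n$ has zero data and solves $(\mathcal L-P)(W_n-D_n)=(P-K)D_n$. It therefore satisfies the same bound with an additional factor $s$. Since $\|\cdot\|_\infty\le C\|\cdot\|_{L^2}^{1/2}\|\cdot\|_{H^1}^{1/2}$, we obtain
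$$\|W_n(s)\|_\infty\le C\mu_n2^{(n-k_m)/2},\qquad\|(W_n-D_n)(s)\|_\infty\le Cs\,\mu_n2^{(n-k_m)/2}.\tag{4.9}$$

*Step 5: the contradiction.* Let $(s_m,\zeta_m)$ be the coordinates of $p_m$; they tend to $(0,0)$. For large $m$, the segment $I_m=\{s=s_m,\ |\zeta-\zeta_m|\le\varepsilon_m\}$ lies in $\Omega$.

Take $W=W_*+\lambda\sum_{n\le n_m}W_n$. By (4.6), (4.7) and (4.9), on $I_m$,
$$|W|\ge|\lambda|c_0\beta_m-Cs_m\beta_m-C(1+\beta_1+\dots+\beta_{m-1})\ge\beta_m\Big(|\lambda|c_0-Cs_m-\frac Cm\Big).$$
The later blocks are controlled by (4.8), (4.5) and (4.7):
$$\|w-W\|_{L^2(I_m)}\le C\sum_{n>n_m}\|D_n(0)\|_{L^2}\le C2^{-k_{m+1}/2}\omega(1)\le C\varepsilon_m^{1/2}.$$
The segment has length $2\varepsilon_m$, and $\beta_m\ge m$. So the mean of $|w|^2$ over $I_m$ tends to infinity. This contradicts $|w|\le C$, and proves (i) and (ii).

*Step 6: the converse.* If some derivative of $\Delta$ (possibly of order zero) is nonzero at $0$, this persists for all $\widetilde{\mathbf C}$ close to $\mathbf C$. Lemma 3.1 then applies to the perturbed beam with $\Phi=0$. Let $\xi_a$ be the columns of $\mathbf M^{-1/2}O$. The vectors $(\xi_a,\mp\vartheta_a^{-1/2}\mathbf M\xi_a)$ form a smooth eigenbasis of $A$ near $0$, with nonzero eigenvalues. The method of characteristics [14] gives local $C^1$ solutions of both Cauchy problems. ∎

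### 4.3. Proof of Theorem 2.3

For a uniform isotropic beam, (3.1) holds with $\mathbf C_\circ=\mathbf C$, $\kappa=\sqrt{\varrho/\mathsf E}$, and $\Xi$ equal to the last two columns of $\mathbf M^{-1/2}$. Only the bending block of $\mathbf C$ is then modified by (3.2).

Define $\mathbf C^{(N)}$ by placing two disjoint cascades on beam $1$, at $0$ and at $\ell_1/2$, and keeping only the terms $j_0\le j\le N$ in each. These matrices converge in $C^\infty$ to the matrix with two full cascades.

Choose a smooth angle function that equals $0$ on the supports of the even terms, equals $\pi/4$ on those of the odd terms, is monotone on each gap, and is constant beyond the extreme supports. Rotation by this angle diagonalizes $S$, because $S$ is scalar off the supports. There are fewer than $2N$ gaps, so Assumption 1 holds with $\int\|O'\|\le\pi N/2$.

Lemma 3.2 holds for $k\le n\le N$ with the same proof. Let $f$ be the single function (4.4) with $n=N$, $k_m=k$ and $\mu_N=1$. It is smooth, and $\|f\|_{C^1}\le C$. Use its traces (3.5), multiplied by $\lambda\in(0,1]$, as the profile or the initial datum, as in the proof of Corollary 2.5.

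Suppose that a solution with $\|y\|_{C^1}\le L$ exists. Steps 3 and 4 apply, with $\rho$ depending only on $j_0,\ell_1,T^*,T$. Their constants are independent of $N$, $k$ and $\lambda$, since the coefficients are bounded in $C^\infty$.

By (4.8), $\partial_ty=W_*+\lambda W_N$ on $\Omega$. The focal point is at distance $O(1/k)$ from the origin, so it lies in $\Omega$ for large $k$. Evaluating there and using (4.9) gives
$$L\ge\lambda\,2^{(N-k)/2}\,(2c_0-C/k)-C.$$
Fix a large $k$ with $C/k\le c_0$. Then $\lambda\le C_12^{-N/2}$, with $C_1$ independent of $N$. For large $N$, the choice $\lambda=2C_12^{-N/2}$ proves both statements. ∎

## 5. Existence and controllability under Bernstein's condition

In this section the beams have only the regularity (2.1).

### 5.1. The linear problems

We use two settings. Each has solution spaces $X^1\subset X^0$ and data spaces $\mathcal D^1\subset\mathcal D^0$.

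*Forward setting, on a network.* On each edge,
$$X^0=C([0,T];L^2(0,\ell_i))\cap C([0,\ell_i];L^2(0,T)),\qquad X^1=\{u:\ u,\partial_xu,\partial_tu\in X^0\}.$$
The data are pairs $d=(u^0,q)$. They belong to $\mathcal D^0$ if they are in $L^2$, and to $\mathcal D^1$ if they are in $H^1$ and $\Gamma u^0=q(0)$.

*Sidewise setting, on one beam.* Here $X^j=C([0,\ell];H^j(\mathbb R))$, and the datum is $d=u(0,\cdot)\in\mathcal D^j=H^j(\mathbb R)$.

In both settings the elements of $X^1$ are continuous, and
$$\|u\|_\infty\le C\|u\|_{X^0}^{1/2}\|u\|_{X^1}^{1/2},\qquad\|b(u,w)\|_{X^j}\le C\|u\|_{X^1}\|w\|_{X^j}\quad(j=0,1).\tag{5.1}$$

**Lemma 5.1.** *In both settings there are linear operators $\mathcal H\colon\mathcal D^j\to X^j$ and $\mathcal G\colon X^j\to X^j$, bounded for $j=0,1$, with the following property. For $d\in\mathcal D^1$ and $F\in X^1$, the function $u=\mathcal Hd+\mathcal GF$ solves $(\mathcal L+B)u=F$ with data $d$, and*
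$$\partial_tu=\mathcal H\dot d+\mathcal G\,\partial_tF.\tag{5.2}$$
*Here $\dot d=d'$ in the sidewise setting, and $\dot d=\big(F(\cdot,0)-A(u^0)'-Bu^0,\ q'\big)$ in the forward setting.*

*Proof.* The sidewise case follows from Lemma 4.1 with $P=-B$ and from invariance under translations in $t$.

In the forward case, consider a solution $u\in C([0,T];H^1)\cap C^1([0,T];L^2)$. Put $m_1=\sup_t\|u(\cdot,t)\|_{L^2}$ and $m_2=\max_i\sup_x\|u_i(x,\cdot)\|_{L^2}$.

Integrate (4.1) over the network. The term containing $B$ vanishes. By the nodal conditions, the flux $\sum_i\tau_i^nv_i\cdot z_i$ at node $n$ is bounded by $|q_n|$ times the norm of a trace of $u$. Hence
$$m_1^2\le C\big(\|u^0\|_{L^2}^2+m_2\|q\|_{L^2}+m_1\|F\|_{L^2}\big).$$
Next integrate (4.2) over $t\in[0,T]$ and between two points $x,x'$, and average over $x'$. This gives $m_2^2\le C(m_1^2+\|F\|_{L^2}^2)$. Together, these bounds yield
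$$\|u\|_{X^0}\le C\big(\|d\|_{\mathcal D^0}+\|F\|_{L^2}\big).\tag{5.3}$$

At a node of degree $k$, the homogeneous nodal conditions define a subspace of dimension $6k$ of $\mathbb R^{12k}$, on which the nondegenerate flux form vanishes. Therefore $A\partial_x+B$, with domain $\{u\in H^1:\Gamma u=0\}$, is skew-adjoint for the weight $Q$.

Let $d\in\mathcal D^1$ with $q\in C^2$, and let $F\in X^1$. Subtract a lifting of $q$ that is affine in $x$ and depends linearly on $q(t)$. The new source is in $C^1([0,T];L^2)$, and the new initial datum is in the domain. Semigroup theory thus gives a solution in the class considered above.

Extend $q$ and $F$ slightly beyond $T$. By (5.3), the difference quotients of $u$ in $t$ form a Cauchy family in $X^0$. This bounds $\partial_tu$ in $X^0$ by $C(\|d\|_{\mathcal D^1}+\|F\|_{X^1})$, and the equation then bounds $\partial_xu$.

By density, the solution operator extends to both levels $j=0,1$. At level $1$, we approximate $q$ while keeping $q(0)$ fixed. Identity (5.2) follows by passing to the limit in the difference quotients and then in this approximation. ∎

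### 5.2. Interpolation and the nonlinear problems

For Banach spaces $V^1\subset V^0$, let $V^{1/2}$ be the space of sums $\sum u_k$ with
$$\sum_k\|u_k\|_{V^0}^{1/2}\|u_k\|_{V^1}^{1/2}<\infty,$$
normed by the infimum of this quantity. This is the real interpolation space $(V^0,V^1)_{1/2,1}$ [2]. Directly from the definition, a linear map bounded at levels $0$ and $1$ is bounded at level $1/2$. By (5.1), $X^{1/2}$ embeds in the bounded continuous functions.

Let $\mathcal B(I)$ be the space obtained in this way from $H^1(I)\subset L^2(I)$. Put
$$\mathcal B^1(I)=\{f\in H^1(I):f'\in\mathcal B(I)\},\qquad\mathcal X=\{u\in X^1:\partial_tu\in X^{1/2}\},$$
with the natural norms. Each trace $u\mapsto u(x,\cdot)$ is bounded from $\mathcal X$ to $\mathcal B^1$.

We also need an extension operator $\mathrm{Ext}$ from a compact interval $I$ to $\mathbb R$. Extend $f'$ by repeated even reflection, take the primitive that agrees with $f$ on $I$, and multiply by a fixed smooth cutoff equal to $1$ on $I$. Even reflection followed by a cutoff is bounded on $L^2$ and on $H^1$. So $\mathrm{Ext}$ is bounded from $\mathcal B^1(I)$ to $\mathcal B^1(\mathbb R)$. Applied for each $x$, it is also bounded from the forward space $\mathcal X$ of an edge to the sidewise one.

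**Lemma 5.2.** *Assume* (B)*. Then $C^{0,\omega}(I)$ embeds in $\mathcal B(I)$ for compact $I$. In the forward setting, every pair $d=(u^0,q)$ of class $C^{0,\omega}$ with $\Gamma u^0=q(0)$ satisfies $\|d\|_{\mathcal D^{1/2}}\le C\|d\|_{C^{0,\omega}}$.*

*Proof.* Let $d_k$ be the piecewise affine interpolant on $2^k$ equal subintervals of each interval. It keeps the endpoint values, so $d_k\in\mathcal D^1$. For $j=0,1$,
$$\|d_{k+1}-d_k\|_{H^j}\le C2^{kj}\omega(2^{-k})\|d\|_{C^{0,\omega}}.$$
Write $d=d_0+\sum(d_{k+1}-d_k)$ and use (B). The same argument proves the first assertion. ∎

We now perturb a background $Y$ by solving
$$(\mathcal L+B)\eta=g(\cdot,Y+\eta)-g(\cdot,Y)=2b(Y,\eta)+b(\eta,\eta).\tag{5.4}$$
Define $\dot d$ as in Lemma 5.1, with $F$ the right-hand side of (5.4). It depends only on $d$ and $Y$.

**Lemma 5.3.** *In either setting, suppose that $\|Y\|_{\mathcal X}+\|d\|_{\mathcal D^1}$ is small enough and that $\dot d\in\mathcal D^{1/2}$. Then (5.4) has a $C^1$ solution with data $d$, and*
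$$\|\eta\|_{\mathcal X}+\|\eta\|_{C^1}\le C\big(\|d\|_{\mathcal D^1}+\|\dot d\|_{\mathcal D^{1/2}}\big).$$

*Proof.* By (5.1), the map $\eta\mapsto\mathcal Hd+\mathcal G\big(2b(Y,\eta)+b(\eta,\eta)\big)$ is a contraction on a small ball of $X^1$. Its fixed point satisfies $\|\eta\|_{X^1}\le C\|d\|_{\mathcal D^1}$. By (5.2), the function $w=\partial_t\eta\in X^0$ solves
$$w-2\mathcal G\,b(Y+\eta,w)=\mathcal H\dot d+2\mathcal G\,b(\eta,\partial_tY).$$
By interpolation, the right-hand side lies in $X^{1/2}$, with norm at most $C(\|\dot d\|_{\mathcal D^{1/2}}+\|\eta\|_{X^1})$.

The operator $2\mathcal G\,b(Y+\eta,\cdot)$ has norm at most $1/2$ on both $X^0$ and $X^1$. Its Neumann series is therefore bounded on both spaces, hence on $X^{1/2}$. So $w\in X^{1/2}$ with the required bound, and $w$ is continuous. Since $A$ is invertible, (5.4) gives the continuity of $\partial_x\eta$ and its bound. ∎

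### 5.3. Proof of Theorem 2.4

For (i), apply Lemma 5.3 in the forward setting with $Y=0$ and $d=(y^0,q)$. The pair $\dot d=(y^1,q')$ is of class $C^{0,\omega}$, and compatibility gives $\Gamma y^1=q'(0)$. By Lemma 5.2, $\|\dot d\|_{\mathcal D^{1/2}}\le C\mu$. We obtain a solution with $\|y\|_{\mathcal X}+\|y\|_{C^1}\le C\mu$. Uniqueness among $C^1$ solutions follows from (4.1) and Gronwall's lemma, applied to a difference.

For (ii), we first record the speed of sidewise propagation. If a sidewise solution of (5.4) has $\eta(0,t)=0$ for $t\le t_1$, then
$$\eta(x,t)=0\qquad\text{for }t\le\mathbf t(x):=t_1-\int_0^x\Lambda.\tag{5.5}$$
Indeed, $|\mathcal L\eta|\le C|\eta|$. By (4.2) and the inequality following it, $E(x)=\int_{-\infty}^{\mathbf t(x)}\eta^\top Q\eta\,dt$ satisfies $E'\le CE$, and $E(0)=0$.

Put $t_0=\max\{T_4,T_5\}$. Every function constructed below has norm $O(\mu)$ in $\mathcal X$ or $\mathcal B^1$. So the smallness required by Lemma 5.3 holds when $\delta$ is small.

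*Step 1: a free solution.* Choose affine functions $q_4,q_5$ that complete the compatibility conditions. Part (i) gives a solution $y^f\in\mathcal X$ on $[0,T]$.

*Step 2: edges $1$ and $2$.* Let $\chi$ be smooth, equal to $0$ for $t\le\overline T$ and to $1$ for $t\ge T^*$. For $i=1,2$, extend from $[T^*,T]$ by setting
$$d_i=\chi\,\mathrm{Ext}\big(\overline y_i-y_i^f(0,\cdot)\big).$$
By Lemma 5.2, $d_i\in\mathcal B^1(\mathbb R)$. By linearity, $(d_1,d_2)$ satisfies the homogeneous conditions (2.3) at node $1$.

Solve (5.4) sidewise with background $\mathrm{Ext}\,y_i^f$ and datum $d_i$. By (5.5), the solution $\eta_i$ vanishes for $t\le\overline T-T_i$, and hence for $t\le t_0$.

*Step 3: edge $3$.* Regard this edge as a network with two Dirichlet nodes. Let $p\in\mathcal B^1(0,T)$ be the end velocities that the continuity conditions at nodes $2$ and $3$ determine from $\eta_1$ and $\eta_2$. They vanish on $[0,t_0]$.

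Let $\chi_0$ be smooth, equal to $0$ for $t\le0$ and to $1$ for $t\ge t_0$. The map $\phi\mapsto(0,\chi_0\phi)$ is bounded from $H^j$ to $\mathcal D^j$ for $j=0,1$. Hence $(0,p')=(0,\chi_0p')\in\mathcal D^{1/2}$.

Lemma 5.3 gives a forward solution $\eta_3$ with background $y_3^f$ and data $(0,p)$. By (4.1) and Gronwall's lemma, it vanishes for $t\le t_0$.

*Step 4: edges $4$ and $5$.* The homogeneous conditions (2.3) at nodes $2$ and $3$ determine $\eta_4(0,\cdot)$ and $\eta_5(0,\cdot)$ linearly from the traces of $\eta_1,\eta_2,\eta_3$. These functions lie in $\mathcal B^1(0,T)$ and vanish on $[0,t_0]$.

Extend them by $\chi_0\,\mathrm{Ext}$, which leaves them unchanged on $[0,T]$. Solve (5.4) sidewise with background $\mathrm{Ext}\,y_i^f$. By (5.5), $\eta_i$ vanishes for $t\le t_0-T_i$, and in particular at $t=0$.

*Step 5: the controls.* On $[0,T]$, the function $y=y^f+\eta$ is $C^1$ and solves (2.2) on each edge. It has the initial value $y^0$, satisfies (2.3) at the nodes $1,2,3$, and attains the profile. The controls are $q_n=z_n(\ell_n,\cdot)$ for $n=4,5$. Uniqueness follows as in (i). ∎

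## 6. Concluding remarks and outlook

**Nature of the singularity.** For small $\lambda$, the initial datum of Theorem 2.2(ii) still has a continuous solution in $X^1$, by the first part of the proof of Lemma 5.3. Its velocities and strains stay small. However, $\partial_ty$ is essentially unbounded in every neighborhood of $(x_*,0)$, since otherwise (2.2) would make $y$ Lipschitz there. The failure thus concerns accelerations and strain rates.

**Scope.** Our results do not contradict [12]; they show that its Assumption 1 cannot simply be deleted. The beams of Theorem 2.2 are exceptional, since their discriminant must be flat at some point, but they accumulate at every uniform isotropic beam. Theorem 2.4 remains a small data result, and its controls are $C^1$ but not necessarily $C^{1,\omega}$.

**Open questions.** We have not studied whether the time $\overline T$ is minimal. Nor do we claim that the rate in Theorem 2.3 is optimal. It would be interesting to find the largest possible exponential growth rate of the $C^1$ cost in terms of $\int\|O'\|$.

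## References

[1] D. Alekseevsky, A. Kriegl, M. Losik, P. W. Michor. Choosing roots of polynomials smoothly. *Israel J. Math.* 105 (1998), 203–233.

[2] J. Bergh, J. Löfström. *Interpolation Spaces: An Introduction*. Springer, 1976.

[3] P. Brenner. The Cauchy problem for symmetric hyperbolic systems in $L_p$. *Math. Scand.* 19 (1966), 27–37.

[4] F. Colombini, G. Métivier. Counterexamples to the well posedness of the Cauchy problem for hyperbolic systems. *Anal. PDE* 8 (2015), 499–511.

[5] K. O. Friedrichs. Symmetric hyperbolic linear differential equations. *Comm. Pure Appl. Math.* 7 (1954), 345–392.

[6] J. P. Gordon, H. Kogelnik. PMD fundamentals: polarization mode dispersion in optical fibers. *Proc. Natl. Acad. Sci. USA* 97 (2000), 4541–4550.

[7] M. Gugat, M. Herty, V. Schleper. Flow control in gas networks: exact controllability to a given demand. *Math. Methods Appl. Sci.* 34 (2011), 745–757.

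[8] D. H. Hodges. Geometrically exact, intrinsic theory for dynamics of curved and twisted anisotropic beams. *AIAA J.* 41 (2003), 1131–1137.

[9] J.-P. Kahane. *Séries de Fourier absolument convergentes*. Springer, 1970.

[10] I. Kamotski, M. Ruzhansky. Regularity properties, representation of solutions and spectral asymptotics of systems with multiplicities. *Comm. Partial Differential Equations* 32 (2007), 1–35.

[11] T. Kato. *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.

[12] G. Leugering, C. Rodriguez, Y. Wang. Nodal profile control for networks of geometrically exact beams. *J. Math. Pures Appl.* 155 (2021), 111–139. Statements are numbered as in arXiv:2103.13064.

[13] T. Li, K. Wang, Q. Gu. *Exact Boundary Controllability of Nodal Profile for Quasilinear Hyperbolic Systems*. Springer, 2016.

[14] T. Li, W. Yu. *Boundary Value Problems for Quasilinear Hyperbolic Systems*. Duke University Mathematics Series V, 1985.

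[15] J. Rauch. BV estimates fail for most quasilinear hyperbolic systems in dimensions greater than one. *Comm. Math. Phys.* 106 (1986), 481–484.

[16] C. Rodriguez. Networks of geometrically exact beams: well-posedness and stabilization. *Math. Control Relat. Fields*, doi:10.3934/mcrf.2021002.

[17] C. Rodriguez. *Control and stabilization of geometrically exact beams*. PhD thesis, FAU Erlangen-Nürnberg, 2021. arXiv:2202.07531.

[18] W. Rudin. Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.* 10 (1959), 855–859.

[19] Y. Sarac, E. Zuazua. Sidewise control of 1-d waves. arXiv:2101.00473, 2021.

[20] E. Thys, F. Boyer, Y. Chitour, P. Kokkonen, S. Marx, C. Moreau. Well-posedness of the Cosserat-Poincaré equation. arXiv:2612.35307, 2026.

[21] K. Zhuang, G. Leugering, T. Li. Exact boundary controllability of nodal profile for Saint-Venant system on a network with loops. *J. Math. Pures Appl.* 129 (2019), 34–60.
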